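# NEARLY TIGHT BOUNDS FOR ACTIVE MULTI-TASK LINEAR REPRESENTATION LEARNING FROM SCARCE SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active multi-task learning saves data by sampling the source tasks that matter for a target task. We ask how large the saving is when no source supplies more than $n$ samples. The model is rank-$k$ linear regression in dimension $d$ with bounded parameters and noise variances. Inputs are Gaussian, and their well-conditioned covariances preserve each task's direction. Let $p$ be the effective fraction of relevant sources, and let $h$ and $h_0$ be the per-source and target sample sizes, scaled by the required accuracy.

We show that the minimax saving over uniform sampling is $\min\{1/p,\,h,\,\max(\sqrt d,h_0)\}$, up to factors polynomial in $k$ and logarithms. This requires that $h$ and $h_0$ exceed such factors, that the target data alone be insufficient, and that the sources jointly hold enough data. No incoherence or task diversity is assumed.

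Our algorithm runs in polynomial time once $h\max(h,h_0)$ exceeds $d$ by such a factor. Polynomially below this threshold, under the $k$-part bipartite planted clique conjecture, the best polynomial-time saving is $\min\{1/p,\,ph\}$ up to $\mathrm{poly}(k)\,d^{o(1)}$. For exactly isotropic inputs with equal noise levels, the lower bounds hold in restricted ranges that we specify.

## 1 INTRODUCTION

Multi-task representation learning uses many source tasks to find a few features on which a target task can be fitted cheaply. Sources differ in usefulness, and active methods exploit this by choosing which one to sample next (Chen et al., 2022; Wang et al., 2023). If a fraction $p$ of the sources is relevant, one hopes to save a factor $1/p$ over uniform sampling. Those two analyses need more than $d$ samples from every source and place no limit on the relevant ones.

The paper *Provably Efficient Federated Active Multi-Task Representation Learning*, cited here as A-LRRL after its algorithm, sets a harder goal. It seeks this saving from a fast algorithm when every source has fewer than $d$ samples. Its analysis assumes very small noise and incoherent tasks, and well-conditioned incoherent tasks leave little to save (Section 3).

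Without such assumptions the problem is circular. A small source reveals its relevance only to a learner that already knows something about the representation, and the representation must be assembled from relevant sources. We determine what it costs to break this circle.

**Our Contributions.** Write $h=n\epsilon^2/L^2$ and $h_0=n_0\epsilon^2$. Here $n$ is the cap per source, $n_0$ is the target sample size, $\epsilon^2$ is the desired excess risk, and $L$ bounds the $\ell_1$ norm of the relevance vector. The results concern the Gaussian model of Section 2, in the parameter ranges of Section 5. They suppress factors polynomial in the rank and in logarithms.

**(i) An algorithm for scarce sources.** The algorithm screens sources with a rough estimate of one feature, pools those that pass, and repeats with the improved estimate. It saves a factor
$$g^\star=\min\{1/p,\ h,\ \max(\sqrt d,h_0)\}$$
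for arbitrary low-rank task configurations.

**(ii) A matching lower bound.** No adaptive learner saves more, whatever its running time. In particular, the saving is at most of order $1+h$, however rare the relevant sources are.

**(iii) The threshold for efficient learning.** The saving $g^\star$ is attained in polynomial time when $h\max(h,h_0)\gtrsim d$. Below this threshold we attain
$$g^{\rm poly}=\min\{1/p,\ ph\}.$$
Under a planted clique assumption, this is optimal up to $d^{o(1)}$ whenever $h\max(h,h_0)\le d^{1-\Omega(1)}$. The lower bound covers adaptive sampling. It also covers $h_0\gg\sqrt d$, where the signal is easy to detect and only its recovery is hard.

## 2 NOTATIONS AND PROBLEM FORMULATION

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_V^\perp$ for projection onto the orthogonal complement of $V$. The letters $C,c$ denote positive absolute constants.

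**Problem Formulation.** Tasks $1,\dots,M$ are sources and task $0$ is the target. Task $m$ gives i.i.d. samples $(x,y)$ with $y=\langle x,\theta_m\rangle+\text{noise}$.

**Assumption 2.1** (Linear representation). All $\theta_m$ lie in the column space of an unknown $B^\star\in\mathbb R^{d\times k}$ with orthonormal columns, and $\|\theta_m\|\le1$.

**Assumption 2.2** (Gaussian design and noise). In task $m$, $x\sim\mathcal N(0,\Sigma_m)$, where $I\preceq\Sigma_m\preceq2I$ and $\Sigma_m\theta_m$ is a multiple of $\theta_m$. The noise is independent $\mathcal N(0,\sigma_m^2)$ with $\sigma_m\le1$. Both $\Sigma_m$ and $\sigma_m$ are unknown.

This covers isotropic inputs. It also covers inputs generated from a standard Gaussian label as $x=y\mu+\mathcal N(0,I)$ with $\|\mu\|\le1$. We call the case $\Sigma_m=I$, $\sigma_m=1$ for all $m$ the *standard submodel*.

**Assumption 2.3** (Relevance). For some $L\ge1$ and integer $s\in[1,M]$, there is an unknown $\nu$ with
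$$\theta_0=\sum_{m=1}^M\nu_m\theta_m,\qquad \|\nu\|_1\le L,\qquad\|\nu\|_2\le L/\sqrt s .$$

A *learner* knows $k,L,s$ and $\epsilon\in(0,1]$, and receives $n_0$ target samples. It adaptively requests at most $N$ source samples, with at most $n$ from any one source. It obeys these limits on every input. It *succeeds* if on every instance its output satisfies
$$\mathrm{ER}(\hat\theta)=\|\Sigma_0^{1/2}(\hat\theta-\theta_0)\|^2\le\epsilon^2$$
with probability at least $0.9$. We set
$$p=\frac sM,\qquad\eta=\frac\epsilon L,\qquad h=n\eta^2,\qquad h_0=n_0\epsilon^2,\qquad N_{\rm u}=\frac{d}{p\eta^2}.$$
The benchmark $N_{\rm u}$ is the usual uniform-sampling rate $dM\|\nu\|_2^2/\epsilon^2$ at fixed rank. The *saving* of a learner is $N_{\rm u}/N$.

Finally, let $\ell=\ln(edM/\eta)$ and $\Lambda=\lceil C_0k\ell\rceil$ for a large absolute constant $C_0$. We write $a\lesssim b$ when $a\le\Lambda^{O(1)}b$.

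## 3 RELATED WORK

**Active representation learning** was introduced by Chen et al. (2022), building on Du et al. (2021) and Tripuraneni et al. (2021). Wang et al. (2023) obtained $\widetilde O(k(d+M)\|\nu\|_1^2/\epsilon^2)$ samples, plus an exploration cost of at least $Md$ that depends on the smallest singular value of the task matrix. Their dependence on $k$ is better than ours. Our bounds allow $n\ll d$, involve no singular values, and are matched by lower bounds for all learners.

A-LRRL allows $n<d$ under the incoherence condition $\|\theta_m\|^2\le\mu^2k\sigma_{\max}^2/M$. With condition number $\kappa$, this gives
$$\|\nu^{(2)}\|_2\le\|\theta_0\|/\sigma_{\min}\le\mu\kappa\sqrt{k/M}\,\|\nu\|_1,$$
where $\nu^{(2)}$ is the minimum-norm relevance vector and $\nu$ is any other. The uniform rate and the $\ell_1$ rate then differ by at most $\mu^2\kappa^2k$.

**Passive learning from small sources** is studied by Niu et al. (2024), Cai et al. (2026) and Ding et al. (2026). Wang et al. (2026) study source screening for subspace estimation. We borrow products of independent batch averages from Kong et al. (2020) and Niu et al. (2024). Jain et al. (2023) use clipped statistics and a reference batch to select batches in mixed regression. Our main iteration is a sampled form of the generalized power method (Journée et al., 2010).

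**Adaptive search and computational limits.** One of our lower bounds follows the logic of the most-biased-coin problem (Jamieson et al., 2016). Thuot et al. (2024) show that active clustering with unlimited sampling has no statistical-computational gap.

Our reduction uses Gaussianization and cloning (Ma & Wu, 2015; Brennan et al., 2018) and dense Bernoulli rotations (Brennan & Bresler, 2020). Schramm & Wein (2022) and Bresler & Jiang (2023) give hardness results for recovery where detection is easy. To reach that regime we use successive posterior means under Gaussian observations, a device familiar from stochastic localization (Eldan, 2013).

## 4 PROPOSED ALGORITHM: SCREEN AND HARVEST

The algorithm grows a subspace $V$. A *batch* of size $t$ from a task is the average of $\frac12\,\mathrm{clip}(y)P_V^\perp x$ over $t$ fresh samples, where clip truncates to $[-3,3]$. Set
$$A=\Lambda^{16},\quad \delta=\eta/\Lambda^4,\quad J=\lceil\log_2(1/\delta)\rceil,\quad n'=\lfloor n/\Lambda\rfloor,$$
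$$\beta_{\rm tar}^2=\frac{\Lambda^2d}{h_0},\qquad \beta_{\rm src}^2=\min\Big\{\sqrt d,\frac{n'\delta^2}{2A}\Big\},\qquad\beta_0=\min\{\beta_{\rm tar},\beta_{\rm src}\}.$$
For each *level* $j=0,\dots,J$ and each $\beta\in[1,\beta_0]$, set
$$K_j=4^j\lceil1/p\rceil,\quad t_j=\Big\lceil\frac{A\beta^2}{4^j\delta^2}\Big\rceil,\quad S_j=\frac{Ad}{4^j\delta^2\beta^2},\quad G_j(\beta)=\Big\lceil A+\frac{S_j}{n'}\Big\rceil .$$
Higher levels look for rarer and stronger sources. The parameter $\beta$ measures how noisy the current estimate is.

A level-$j$ *panel* consists of $G$ groups of $K_j$ source indices, all independent and uniform. A *selection* $\omega\in\{0,\pm1\}^{GK_j}$ has exactly one nonzero entry in each group. We use two operations.

- **Screen$(v,\beta)$.** Take a batch $\hat r_i$ of size $t_j$ from every panel member. In each group select the largest $|\langle v,\hat r_i\rangle|$, with the sign of $\langle v,\hat r_i\rangle$.
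- **Harvest$(\beta)$.** Take a new batch $\hat r_i$ of size $\lceil S_j/G\rceil$ from every selected member. Return the sum of $2^{-j}G^{-1}\sum_i\omega_i\hat r_i$ over the panels in use.

---

**Algorithm 1: Screen and Harvest** (exact mode or fast mode)

1. Set $V=\{0\}$.
2. For each of $\Lambda$ epochs:
   - If $\beta_{\rm tar}\le\beta_{\rm src}$, take a target batch of size $\lfloor n_0/(2\Lambda)\rfloor$ as the only seed. Otherwise compute a source seed at every level $j$ with $2^j\eta/\Lambda\le1$.
   - For each seed $v$ not marked final, start from $\beta=\beta_0$ and repeat the following step, stopping after a step with $\beta=1$. Set $\beta\leftarrow\max\{1,\beta/2\}$, draw fresh panels with $G_j(\beta)$ groups at all levels, run Screen$(v,\beta)$, and set $v\leftarrow$ Harvest$(\beta)$.
   - Add the resulting vectors to $V$.
3. Return the least-squares fit within $V$ on the unused target samples.

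The algorithm aborts if a request would exceed a source's cap.

---

**Source seeds.** At level $j$, put $K=K_j$, $a=2^j\eta/\Lambda$, $t=\min\{n',\lceil A\sqrt d/a^2\rceil\}$ and $\tau=ta^2$. Draw a panel with $G$ groups, where $G$ is given below. Take two batches of size $t$ from each member, and stack them as the rows of $\hat R_1,\hat R_2$.

Let $\hat\Gamma$ be the symmetric part of $\hat R_1\hat R_2^\top$, and let $\hat q(\omega)=\omega^\top\hat\Gamma\omega/G^2$. *Spectral rounding* takes, for each of the top $k$ eigenvectors $f$ of $\hat\Gamma$, a selection maximizing $\langle f,\omega\rangle$. It keeps the one with the largest $\hat q$. There are four cases.

- **(D)** If $\tau\ge A\sqrt d$, use $G=G_j(\beta_0)$. In each group keep the member with the largest diagonal entry of $\hat\Gamma$. Take two new batches of size $t$ from the survivors, and apply spectral rounding with groups of size one.
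- **(E)** If $\tau<A\sqrt d$ in exact mode, use $G=G_j(\beta_0)+\lceil A^2d/\tau^2\rceil$ and maximize $\hat q$ exhaustively.
- **(S)** If $AK\le\tau<A\sqrt d$ in fast mode, use $G=G_j(\beta_0)+\lceil A^2Kd/\tau^2\rceil$ and apply spectral rounding.
- **(P)** In the remaining case of fast mode, use the $G$ of (S). Return a top unit eigenvector of the symmetric part of $\hat R_1^\top\hat R_2$, marked final.

In (D), (E) and (S), the seed is Harvest$(\beta_0)$ applied to this one panel.

## 5 THEORETICAL RESULTS AND GUARANTEES

### 5.1 GUARANTEES FOR ALGORITHM 1 AND LOWER BOUNDS

**Theorem 5.1.** *Let Assumptions 2.1–2.3 hold. Suppose $h\ge\Lambda^C$, $Ck\ell^2\le h_0\le d$ and $Mn\ge\Lambda^CN_{\rm u}$, for a sufficiently large absolute constant $C$.*

*(i) Exact mode succeeds with $N\le\Lambda^CN_{\rm u}/g^\star$. It runs in polynomial time if $h\max(h,h_0)\ge\Lambda^Cd$.*

*(ii) If also $h\le\sqrt d$ and $Mn\ge\Lambda^CN_{\rm u}/g^{\rm poly}$, then fast mode succeeds in polynomial time with $N\le\Lambda^CN_{\rm u}/g^{\rm poly}$.*

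The proof is in Appendix B.

**Proof sketch.** Screening with an estimate whose noise-to-signal ratio is $\beta$ costs about $\beta^2/(p\eta^2)$ samples per relevant source found. Halving $\beta$ takes about $1+d/(h\beta^2)$ such sources. Each step therefore spends about $(\beta^2+d/h)/(p\eta^2)$ on screening. The steps are power iterations for a norm that measures how strongly the sources carry a direction. This keeps the estimate on directions that many sources share.

**Theorem 5.2.** *Let $d\ge C$, $\epsilon\le c$ and $h_0\le cd$. Even for $k=1$, every successful learner satisfies*
$$N\ge\frac{cN_{\rm u}}{1+g^\star}\qquad\text{and}\qquad Mn\ge cN_{\rm u}.$$
*If its allocation does not depend on the data, then $N\ge cN_{\rm u}$.*

*For learners required to succeed only on the standard submodel, the same statements hold with $\min\{1/p,h\}$ in place of $g^\star$. They hold with $g^\star$ itself if $\epsilon^2\max(\sqrt d,h_0)\le c$.*

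The proof is in Appendix C. For the computational bound we use the $k$-part bipartite planted clique conjecture (Brennan & Bresler, 2020, Conjecture 2.3). As usual, reductions may use real arithmetic and Gaussian sampling.

**Assumption 5.3.** Let $T=\kappa w$ and $d$ be polynomially related, with $\kappa=o(\sqrt T)$ and $\kappa'=o(\sqrt d)$. Split the rows of a uniformly random $T\times d$ binary matrix into $\kappa$ known parts of size $w$. In the planted version, choose one uniform row per part and a uniform set of $\kappa'$ columns, and set their common entries to $1$. No randomized polynomial-time test distinguishes the two versions with total error at most $1/4$ for all large $d$.

**Theorem 5.4.** *Let Assumption 5.3 hold. Consider parameters with $M,n,n_0\le d^{O(1)}$, $\epsilon\le c$, $h\ge1$ and*
$$h\max(h,h_0)\le d^{1-\Omega(1)}.$$
*For every fixed $\gamma_0>0$, no polynomial-time learner succeeds for all large $d$ with $N\le d^{-\gamma_0}N_{\rm u}/g^{\rm poly}$, even for $k=1$. The same holds on the standard submodel if, in addition, $n,n_0\ge d$.*

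The proof is in Appendix D.

### 5.2 DISCUSSION AND COMPLEXITIES

**Discussion on the theorems.** Take $k,L$ and a small $\epsilon$ constant, with $n=d^{0.4}$, $p=d^{-0.3}$ and $M=d^2$. Suppose the target sample size is at least polylogarithmic and is $o(d)$. Up to subpolynomial factors:

- Any fixed allocation needs at least $d^{1.3}$ samples.
- The best adaptive learner needs $d$ samples.
- Under Assumption 5.3, the best polynomial-time learner needs $d^{1.2}$ samples if $n_0\le d^{0.59}$, but only $d$ if $n_0\ge d^{0.61}$.

So target data can make the optimal rate computable without changing that rate.

When $ph<1$ we have $g^{\rm poly}<1$. Below the threshold, efficient learners then cannot even reach $N_{\rm u}$.

Our hard instances differ from the standard submodel only by $O(\epsilon^2)$ in their covariances and noise variances. On the submodel itself, Theorems 5.1 and 5.2 match whenever $h\le\max(\sqrt d,h_0)$. For $n<d$, Theorem 5.4 applies to the submodel only after enlarging $n$ and $n_0$ to at least $d$, which weakens it.

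**Time and Communication Complexity.** Only case (E) can take superpolynomial time. It costs a factor $\exp(\Lambda^{O(1)}(1+d/h^2))$. Each panel member sends at most five batch averages, so the method can be run without collecting the labelled samples centrally.

## 6 CONCLUSION AND FUTURE WORK

For fixed rank and the stated parameter ranges, we found the saving from active sampling of scarce sources up to logarithms. Conditionally on planted clique, we also found where it becomes efficiently attainable.

Three questions remain. Our powers of $k$ and of the logarithms are large and unoptimized. Our bounds do not improve as the noise vanishes. Finally, in the standard submodel the label variance carries extra information, and our bounds for it are not tight in every regime.

# APPENDIX

## A PRELIMINARIES

We take $C_0$ large relative to the constants in the concentration bounds. Since $\ln\Lambda\le\ln(2C_0)+2\ell$, this ensures $J+1\le\Lambda/100$ and $\ln(2K_J)\le\Lambda$.

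**Proposition A.1.** *A batch of size $t$ from task $m$ has mean $P_V^\perp\vartheta_m$, where $\vartheta_m=c_m\theta_m$ and $c_m\in[1/3,1]$. Its noise $\zeta$ satisfies $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{C\|v\|^2/t}$ for all $v$.*

*Proof.* Stein's identity gives $\mathbb E[\mathrm{clip}(y)x]=\mathbb P(|y|<3)\,\Sigma_m\theta_m$. This probability is at least $2/3$ because $\mathrm{Var}(y)\le3$. The noise bound follows from $|\mathrm{clip}(y)\langle v,x\rangle|\le3|\langle v,x\rangle|$. ∎

**Proposition A.2.** *Let $R$ be a fixed $m_1\times m_2$ matrix. Let $E_1,E_2$ be independent, with $\mathbb Ee^{\langle Z,E_i\rangle}\le e^{C\|Z\|_F^2/t}$ for all $Z$. Let $\hat\Gamma$ be the symmetric part of $(R+E_1)(R+E_2)^\top$. For a fixed unit vector $\omega$ and $\xi\ge1$, with probability at least $1-Ce^{-\xi}$,*
$$\big|\omega^\top\hat\Gamma\omega-\|R^\top\omega\|^2\big|\le\tfrac12\|R^\top\omega\|^2+C(\xi+\sqrt{m_2\xi})/t .$$
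*With probability at least $0.99$, this holds for all unit $\omega$ simultaneously with $\xi=m_1$.*

*Proof.* For fixed unit $\omega,\omega'$, a net bound gives $\|E_2^\top\omega'\|\le C\sqrt{(m_2+\xi)/t}$. Conditioning on $E_2$ then gives $|\omega^\top E_1E_2^\top\omega'|\le C\sqrt{\xi(m_2+\xi)}/t$. Each cross term is at most $C\|R^\top\omega\|\sqrt{\xi/t}$, and AM–GM gives the first claim.

Let $P$ project onto the row space of $R$, whose dimension is at most $m_1$. Nets of size $e^{O(m_1)}$ give $\|E_1E_2^\top\|\le C\sqrt{m_1(m_1+m_2)}/t$ and $\|E_iP\|\le C\sqrt{m_1/t}$. The second claim follows in the same way. ∎

We also use two standard facts. The first follows from symmetrization and Dudley's inequality (Vershynin, 2018, Chapters 6 and 8). The second is Chernoff's bound.

**Proposition A.3.** *Let $f_c$, $c\in[-1,1]^k$, be random variables with $f_0=0$ and $|f_c-f_{c'}|\le W\|c-c'\|_\infty$. The average $\bar f_c$ of $G$ independent copies satisfies $\mathbb E\sup_c|\bar f_c-\mathbb Ef_c|\le C\sqrt{k\,\mathbb EW^2/G}$.*

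**Proposition A.4.** *If $X$ is a sum of independent variables in $[0,D]$, then each of the events $X>2\mathbb EX+Dq$ and $X<\frac12\mathbb EX-Dq$ has probability at most $e^{-q}$.*

## B THEORETICAL ANALYSIS OF ALGORITHM 1

We first analyze the algorithm with unlimited sources, and check the caps at the end.

### B.1 SUPPORTING RESULTS AND PROOFS

Fix an epoch and condition on the past. Let $r_m=P_V^\perp\vartheta_m$ and $U=P_V^\perp\mathrm{span}(B^\star)$, and let $\Pi$ project onto $U$. For independent uniform indices $m_i$, define
$$F_j(v)=\mathbb E\max_{i\le K_j}|\langle v,r_{m_i}\rangle|,\qquad F(v)=\sum_{j=0}^J2^{-j}F_j(v).$$
On a level-$j$ panel, put $r_\omega=G^{-1}\sum_i\omega_ir_{m_i}$. The empirical version of $F_j$ is $\hat F_j(v)=\max_\omega\langle v,r_\omega\rangle$.

**Lemma B.1.** *For every $v\in U$ and every level $j$,*
$$\langle v,\theta_0\rangle\le3L\,(4F(v)+\delta\|v\|),\tag{1}$$
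$$2^{-j}\Big(\mathbb E\max_{i\le K_j}\langle v,r_{m_i}\rangle^2\Big)^{1/2}\le4F(v)+\delta\|v\|.\tag{2}$$

*Proof.* Let $X\in[0,\|v\|]$ have upper quantile function $Q(t)=\sup\{a:\mathbb P(X\ge a)\ge t\}$. Fix an integer $K$, and let $e_i$ be the expected maximum of $4^iK$ copies of $X$. That maximum is at least $Q(4^{-i}/K)$ with probability at least $1-1/e$, so $Q(4^{-i}/K)\le2e_i$. Splitting the integral at the points $4^{-i}/K$ gives
$$\Big(K\int_0^{1/K}Q^2\Big)^{1/2}\le4\sum_{i=1}^I2^{-i}e_i+2^{-I}\|v\|.\tag{3}$$

For (2), take $X$ to be the maximum over a level-$j$ group, $K=1$ and $I=J-j$. Then use $2^{-J}\le\delta$.

For (1), take $X=|\langle v,r_m\rangle|$ with $m$ uniform, $K=K_0$ and $I=J$. Separating the sources with $X>Q(1/K_0)$ from the rest gives
$$\langle v,\theta_0\rangle\le3\sum_m|\nu_m||\langle v,r_m\rangle|\le3\|\nu\|_1Q(1/K_0)+3\|\nu\|_2\Big(M\int_0^{1/K_0}Q^2\Big)^{1/2}.$$
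Now use $Q(1/K_0)\le2F_0(v)$, $\|\nu\|_2\sqrt{M/K_0}\le L$, and (3). ∎

The next bound is relative to $F(v)$. This is why no condition number enters the analysis.

**Lemma B.2.** *With probability at least $1-\Lambda^{-3}$, a level-$j$ panel with $G\ge A$ groups satisfies*
$$2^{-j}|\hat F_j(v)-F_j(v)|\le\Lambda^{-3}(F(v)+\delta\|v\|)\quad\text{for all }v\in U.\tag{4}$$

*Proof.* The function $F(v)+\delta\|v\|$ is a norm on $U$. By Auerbach's lemma, there is a basis $(e_l)$ of vectors of norm one in which the unit ball has all coordinates in $[-1,1]$.

For $v=\sum c_le_l$, let $f_c=2^{-j}\max_i|\langle v,r_{m_i}\rangle|$. This is Lipschitz in $c$ with constant $W=\sum_l2^{-j}\max_i|\langle e_l,r_{m_i}\rangle|$. By (2), $(\mathbb EW^2)^{1/2}\le4k$. Proposition A.3 bounds the expected supremum by $Ck^{3/2}/\sqrt A\le\Lambda^{-6}$. Markov's inequality and homogeneity finish the proof. ∎

Call $v\perp V$ a *$(\phi,\beta)$-probe* if $w=\Pi v$ is nonzero and
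$$F(w)\ge\phi\|w\|,\qquad\|v-w\|\le\beta\|w\|.$$
Given selections on some or all levels, write $\mu=\sum_j2^{-j}r_{\omega_j}$.

**Lemma B.3.** *Let $\phi\in[\delta,4\delta]$, and suppose the panels in use satisfy (4).*

*(a) If $v$ is a $(\phi,2\beta)$-probe, then with probability at least $1-\Lambda^{-3}$, Screen$(v,\beta)$ on all levels gives $\|\mu\|\ge\phi-6\delta/\Lambda^2$.*

*(b) If $\|\mu\|\ge\phi$, then with probability at least $1-2\Lambda^{-3}$, Harvest$(\beta)$ returns a $(\phi-7\delta/\Lambda^2,\beta)$-probe $v'$ with $\|v'-\mu\|\le\beta\delta/\Lambda^2$.*

*Proof.* (a) Let $w=\Pi v$, so that $\|v\|\le3\beta\|w\|$. Let $e_j$ be the average, over level-$j$ groups, of the largest error $|\langle v,\hat r_i-r_{m_i}\rangle|$ in the group. Then $\langle w,r_{\omega_j}\rangle\ge\hat F_j(w)-2e_j$.

Since $\mathbb Ee_j\le C\|v\|\sqrt{\ln(2K_j)/t_j}$, we have $\mathbb E\sum_j2^{1-j}e_j\le\delta\|w\|/\Lambda^6$. By Markov's inequality and (4),
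$$\langle w,\mu\rangle\ge(1-\Lambda^{-2})F(w)-2\delta\|w\|/\Lambda^2\ge(\phi-6\delta/\Lambda^2)\|w\|.$$

(b) Write $v'=\mu+\zeta$. The variance of $\zeta$ in any unit direction is at most
$$C\sum_j4^{-j}/S_j\le C(J+1)\delta^2\beta^2/(Ad).$$
Since $\beta^2\le d$ and $\dim U\le k$, Markov's inequality gives $\|\Pi\zeta\|\le\delta/\Lambda^2$ and $\|\zeta\|\le\beta\delta/\Lambda^2$ with the stated probability.

For $w=\mu+\Pi\zeta$ we then have $\|v'-w\|\le\beta\|w\|$, and
$$\sum_j2^{-j}\hat F_j(w)\ge\langle w,\mu\rangle\ge\|w\|(\|w\|-\delta/\Lambda^2)\ge\|w\|(\phi-2\delta/\Lambda^2).$$
By (4), the left side is at most $(1+\Lambda^{-2})F(w)+\delta\|w\|/\Lambda^2$. Rearranging proves the claim. ∎

Let $\rho=\delta\sqrt p/2$. Call a nonzero $v\perp V$ *useful* if some nonzero $\vartheta\in\mathrm{span}(B^\star)$ satisfies
$$\langle v,\vartheta\rangle^2\ge\tfrac18\|v\|^2\big(\|P_V^\perp\vartheta\|^2+\rho^2\|\vartheta\|^2\big).\tag{5}$$

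**Lemma B.4.** *Starting from a $(3\delta,\beta_0)$-probe, the inner loop returns a useful vector with probability at least $1-1/\Lambda$.*

*Proof.* There are at most $\Lambda$ steps. By Lemmas B.2 and B.3, each fails with probability at most $\Lambda^{-2}$ and otherwise lowers $\phi$ by at most $13\delta/\Lambda^2$. Thus $\phi$ stays above $2\delta$.

The last step has $\beta=1$, so $\|\mu\|\ge\delta$ and $\|v-\mu\|\le\|\mu\|/2$. Hence $\langle v,\mu\rangle^2\ge\frac34\|v\|^2\|\mu\|^2$. Replacing each $r_m$ by $\vartheta_m$ in $\mu$ gives a vector $\vartheta$ with $P_V^\perp\vartheta=\mu$ and $\|\vartheta\|\le2$. Then $\rho\|\vartheta\|\le\|\mu\|$, and (5) follows. ∎

**Lemma B.5.** *Suppose $\|P_V^\perp\theta_0\|>\epsilon/2$. With probability at least $0.9$, some seed is either a $(3\delta,\beta_0)$-probe that enters the inner loop, or is final and useful.*

*Proof.* **Target seed.** Write the seed as $\mu+\zeta$, where $\mu=c_0P_V^\perp\theta_0$ has norm at least $\epsilon/6$. This seed is used only if $h_0\ge\Lambda^2\sqrt d$. Hence
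$$\mathbb E\|\Pi\zeta\|^2\le Ck\epsilon^2/\Lambda,\qquad\mathbb E\|\zeta\|^2\le C\beta_{\rm tar}^2\epsilon^2/\Lambda.$$
With probability at least $0.9$, both $\|\Pi\zeta\|\le\|\mu\|/2$ and $\|\zeta\|\le\beta_{\rm tar}\|\mu\|/2$. Then $w=\mu+\Pi\zeta$ has $\|w\|\ge\|\mu\|/2$ and $\langle w,\theta_0\rangle\ge\epsilon\|w\|/4$. By (1), $F(w)\ge3\delta\|w\|$.

**Source seeds.** Let $u$ be the unit vector along $P_V^\perp\theta_0$. By (1), $F(u)\ge\eta/25$. Some level has $2^{-j}F_j(u)\ge100F(u)/\Lambda$. At this level $a\le F_j(u)\le1$, so the algorithm tries it. On the event (4),
$$\hat F_j(u)\ge a,\qquad\text{and hence}\qquad\max_\omega\|r_\omega\|\ge a.\tag{6}$$

We show that (D), (E) and (S) find a selection with $\|r_\omega\|\ge a/(4k^{3/2})$. This gives $2^{-j}\|r_\omega\|\ge4\delta$, so Lemma B.3(b) supplies the probe. Let $R$ have rows $r_{m_i}$. Each use of Proposition A.2 below fails with probability at most $0.01$.

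*Case (E).* A union bound over the $(2K)^G$ selections gives
$$|\hat q(\omega)-\|r_\omega\|^2|\le\tfrac12\|r_\omega\|^2+\Delta\quad\text{for all selections }\omega,\tag{7}$$
with $\Delta=C(\Lambda+\sqrt{d\Lambda/G})/t$. The assumption on $h$ gives $\tau\ge A$, so $\Delta\le C\Lambda a^2/A$. By (6), the maximizer of $\hat q$ has $\|r_\omega\|\ge a/2$.

*Case (S).* The uniform part of Proposition A.2 gives
$$\tfrac12RR^\top-G\Delta I\preceq\hat\Gamma\preceq\tfrac32RR^\top+G\Delta I,\qquad \Delta=C(K+\sqrt{dK/G})/t\le Ca^2/A.$$
So (7) holds, at most $k$ eigenvalues of $\hat\Gamma$ exceed $G\Delta$, and none is below $-G\Delta$.

Suppose some selection $\omega^*$ has $\|r_{\omega^*}\|\ge a'$, where $a'\ge a/(2k)$. One of the top $k$ eigenpairs $(\lambda,f)$ then has
$$\lambda\langle f,\omega^*\rangle^2/G^2\ge(a'^2/2-2\Delta)/k.$$
The selection rounded from $f$ therefore has $\hat q\ge a'^2/(2k)-3\Delta$. By (7), the output has $\|r_\omega\|\ge a'/(2\sqrt k)$. Here we may take $a'=a$.

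*Case (D).* A union bound over panel members gives $|\hat\Gamma_{ii}-\|r_{m_i}\|^2|\le\frac12\|r_{m_i}\|^2+\Delta$, with $\Delta=C\Lambda\sqrt d/t\le C\Lambda a^2/A$. Each survivor's norm is thus at least $3^{-1/2}$ times the largest norm in its group, minus $2\sqrt\Delta$.

By (6), the survivors have average norm at least $a/2$. Some vector $e$ in an orthonormal basis of $U$ then has average $|\langle e,r_{m_i}\rangle|\ge a/(2k)$ over the survivors. Apply the argument of (S) to the new batches, with $K=1$ and $a'=a/(2k)$. Its error is again at most $Ca^2/A$, because $\tau\ge A\sqrt d$.

*Case (P).* By (6), $\|R\|^2\ge\|Ru\|^2\ge Ga^2$. Apply Proposition A.2 to $R^\top$. Since $\tau<AK$, its additive error is $C(d+\sqrt{dGK})/t\le CGa^2/A$. The returned vector $v$ therefore has a positive eigenvalue, lies in $V^\perp$, and satisfies $\|Rv\|^2\ge\|R\|^2/4$.

Put $f=Rv/\|Rv\|$ and $\vartheta=\sum_if_i\vartheta_{m_i}$. Then
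$$\langle v,\vartheta\rangle=\|Rv\|,\qquad\|P_V^\perp\vartheta\|\le\|R\|,\qquad\rho^2\|\vartheta\|^2\le\rho^2GK\le Ga^2.$$
So $v$ is useful. ∎

### B.2 PROOF OF THEOREM 5.1

**Accuracy.** Let $\Psi=B^{\star\top}P_V^\perp B^\star+\rho^2I$. Enlarging $V$ never increases $\det\Psi$. Adding a unit vector $v\perp V$ multiplies it by
$$1-v^\top B^\star\Psi^{-1}B^{\star\top}v=1-\max_{z\ne0}\frac{\langle v,B^\star z\rangle^2}{z^\top\Psi z}.$$
This factor is at most $7/8$ when $v$ is useful. So at most $8k\ln(1+\rho^{-2})\le\Lambda/4$ epochs add a useful vector.

While $\|P_V^\perp\theta_0\|>\epsilon/2$, Lemmas B.4 and B.5 show that each epoch adds one with conditional probability at least $1/2$. The final $V$ therefore has $\|P_V^\perp\theta_0\|\le\epsilon/2$, except with probability $e^{-\Lambda/8}$.

The best predictor in $V$ then has excess risk $b\le\epsilon^2/2$, and $D=\dim V\le\Lambda(J+1)=O(k\ell^2)$. Its residual is Gaussian and independent of the features in $V$. Least squares on at least $n_0/2$ fresh samples adds expected risk at most $(1+b)D/(n_0/2-D-1)$. This is at most $\epsilon^2/100$ by the assumption on $h_0$. So $\mathrm{ER}\le\epsilon^2$, except with further probability $0.02$.

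**Number of samples.** At each level, one inner step uses
$$G_jK_jt_j+S_j+G_j\lesssim\frac{\beta^2}{p\eta^2}+\frac{N_{\rm u}}h+\frac d{\eta^2}$$
samples. Since $\beta_0^2\lesssim d/\max(\sqrt d,h_0)$, all inner loops together use $\lesssim N_{\rm u}/g^\star$ samples.

For source seeds, $K/a^2\lesssim1/(p\eta^2)$ and $1/a^2\lesssim1/\eta^2$. The first $G_j(\beta_0)$ groups, and the rounding of $G$, cost
$$\lesssim Kt+KS_j\lesssim N_{\rm u}/\min(h,\sqrt d).$$
Outside case (D) we have $t=n'$. The additional groups cost $\lesssim Kd/(a^4n')\lesssim N_{\rm u}/h$ in (E). They cost $\lesssim K^2d/(a^4n')\lesssim N_{\rm u}/(ph)$ in (S) and (P).

Source seeds are used only when $\beta_{\rm tar}>\beta_{\rm src}$. This forces $h_0\lesssim\sqrt d$ or $h\lesssim\sqrt d$, and in both cases $g^\star\lesssim\min(h,\sqrt d)$. The bound in (i) follows. The bound in (ii) follows because $g^{\rm poly}\le g^\star$ when $h\le\sqrt d$.

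**Caps.** Reserve for each panel member the samples it would use if selected. These amounts are deterministic and at most $5n'$ each. Their sum is $\lesssim N+N_{\rm u}$, because $K_jS_j\lesssim N_{\rm u}$.

Panel indices are independent and uniform, so the assumption on $Mn$ makes each source's expected reservation at most $n/4$. By Proposition A.4, every reservation is at most $n/2+5n'(\ln M+5)\le n$, except with probability $e^{-5}$. The total failure probability is below $0.1$.

**Time.** Only case (E) can be superpolynomial, and there $G\lesssim1+d/h^2$. For a suitable constant $C'$, this case never occurs if $h\ge\Lambda^{C'}\sqrt d$. Suppose instead that $h<\Lambda^{C'}\sqrt d$ and $h\max(h,h_0)\ge\Lambda^Cd$, with $C$ large. Then $hh_0\ge\Lambda^Cd$ and $h_0\ge\Lambda^{C-C'}\sqrt d$. These give $\beta_{\rm tar}\le\beta_{\rm src}$, so no source seed is computed. ∎

## C THE STATISTICAL LOWER BOUND

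### C.1 SUPPORTING RESULTS AND PROOFS

For the general model, let $P_\mu$ be the law
$$y\sim\mathcal N(0,1),\qquad x=y\mu+\mathcal N(0,I).$$
It has $\Sigma=I+\mu\mu^\top$, $\theta=\mu/(1+\|\mu\|^2)$ and $\sigma^2=1/(1+\|\mu\|^2)$. For the standard submodel, let $P_\mu$ instead be the task with $\theta=\mu$. In both cases $\mathrm{KL}(P_0\|P_\mu)=\|\mu\|^2/2$.

For $z\in\{0,1\}^M$, the instance $\mathcal I(z,u)$ gives source $m$ the law $P_{4\eta z_mu}$ and gives the target the law $P_{3\epsilon u}$.

Suppose $\epsilon$ is small, $0.9\le\|u\|\le1.1$ and $\sum z_m\ge s$. Spreading $\nu$ equally over $s$ sources with $z_m=1$ verifies Assumptions 2.1–2.3. Also $\|\theta_0\|\ge2\epsilon$. Writing $\hat v=\hat\theta/\|\hat\theta\|$, we obtain
$$\mathrm{ER}(\hat\theta)\le\epsilon^2\quad\Longrightarrow\quad\langle\hat v,u\rangle\ge\tfrac{\sqrt3}2\|u\|\ge\tfrac34.\tag{8}$$

To *top up* a Gaussian vector of known covariance $\Sigma\preceq\sigma^2I$ to $\sigma^2I$ means to add independent $\mathcal N(0,\sigma^2I-\Sigma)$ noise.

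**Lemma C.1.** *Without knowing $\mu$, one can convert $Z\sim\mathcal N(4\sqrt Q\,\mu,I)$ into $Q$ independent samples from $P_\mu$ in polynomial time, with total variation error at most $e^{-2Q}$. For the standard submodel we require $Q\ge d$.*

*Proof.* In the general model, draw $y\sim\mathcal N(0,I_Q)$ and top up $yZ^\top/(4\sqrt Q)$ to identity covariance. This is possible if $\|y\|\le4\sqrt Q$.

In the submodel, draw a standard Gaussian $X\in\mathbb R^{Q\times d}$ and top up $XZ/(4\sqrt Q)$. This is possible if $\|X\|\le4\sqrt Q$. Gaussian concentration bounds both failure probabilities. ∎

Call $\mathcal N(\sqrt Hu,I)$ an *observation of $u$ of strength $H$*. Strength $256Q\eta^2$ yields $Q$ relevant source samples, and strength $144Q\epsilon^2$ yields $Q$ target samples. A stronger observation can be weakened by rescaling and topping up.

### C.2 PROOF OF THEOREM 5.2

Let $u\sim\mathcal N(0,I/d)$. Independently, let the $z_m$ be i.i.d. Bernoulli with mean $p'=\min(1,10p)$. For large $d$ the instance is valid with probability at least $0.97$. Let $R$ be the number of samples taken from sources with $z_m=1$.

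**Step 1: many relevant samples are needed.** Let $Q_1=\lfloor c_1d/\eta^2\rfloor$, which is at least $d$ for small $\epsilon$. By Lemma C.1, two observations of $u$ simulate the learner for as long as $R\le Q_1$. Their total strength is
$$H=256Q_1\eta^2+144\max(n_0,d)\epsilon^2\le d/100$$
when $c_1$ and $c$ are small.

The posterior of $u$ has covariance at most $I/d$, and its mean $\bar u$ satisfies $\mathbb E\|\bar u\|^2\le H/d$. Any unit vector $\hat v$ computed from the observations therefore has $\mathbb E\langle\hat v,u\rangle^2\le(H+1)/d$. Comparing with (8) gives
$$\mathbb P(R>Q_1)\ge0.8.\tag{9}$$

Hence $N\ge cd/\eta^2$. A data-independent allocation has $\mathbb ER\le p'N$, so it needs $N\ge cN_{\rm u}$. Reading every sample is such an allocation and can simulate any learner, so $Mn\ge cN_{\rm u}$. If $p>1/20$, this proves the theorem. From now on $p'=10p\le1/2$.

**Step 2: the cap limits the saving.** Fix $u$ and all labels except $z_m$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the transcript for $z_m=0,1$. Let $n_m\le n$ count the samples from source $m$.

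The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=8\eta^2\|u\|^2\,\mathbb E_0n_m$. Therefore
$$\mathbb E_1n_m\le2\mathbb E_0n_m+2n\int(\sqrt{d\mathbb P_1}-\sqrt{d\mathbb P_0})^2\le(2+16h\|u\|^2)\,\mathbb E_0n_m .$$
Average over the other labels, sum over $m$, and then average over $u$. This gives
$$\mathbb ER\le\frac{p'}{1-p'}(2+16h)N.$$
With (9), we get $N\ge cN_{\rm u}/(1+h)$. Steps 1 and 2 apply to both models.

**Step 3: finding the first relevant source.** Put $D=\max(\sqrt d,h_0)$ and
$$Q_2=\lfloor c_2d/(D\eta^2)\rfloor\le Q_1,\qquad Q_0=\max\{n_0,\lfloor\sqrt d/\epsilon^2\rfloor\}.$$
Simulate $Q_2$ relevant samples from an observation $Z$ of strength $H\le256c_2d/D$. Simulate the target from an observation $Z_0$ of strength $H_0=144Q_0\epsilon^2\le144D$. For small $\epsilon$, the conversion errors total less than $0.01$. In the submodel, $\epsilon^2D\le c$ ensures $Q_0,Q_2\ge d$.

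Given $Z_0$, the vector $Z$ is Gaussian with mean $\sqrt H\,\mathbb E[u|Z_0]$ and covariance $(1+v)I$, where $0\le v\le H/d$. Its expected KL divergence from $\mathcal N(0,I)$ is at most
$$\frac{HH_0}{2d}+\frac{H^2}{4d}\le0.02$$
for small $c_2$. By Pinsker's inequality, replacing $Z$ with pure noise changes the probability of requesting more than $Q_2$ relevant samples by at most $0.1$.

After the replacement all sources have law $P_0$, so the transcript is independent of $z$. That probability is then at most $p'N/Q_2$, up to conversion error. By (9), $p'N/Q_2\ge0.6$, so $N\ge cN_{\rm u}/D$. The three steps together prove the theorem. ∎

## D THE COMPUTATIONAL LOWER BOUND

Theorem 5.2 already gives $N\ge cd/\eta^2$. It therefore suffices to exclude $N\le d^{-\gamma_0}N_{\rm u}/(ph)$, and we may assume $p\le1/40$.

Fix $\gamma\in(0,\gamma_0/5]$ so small that $h\le d^{1/2-4\gamma}$ and $hh_0\le d^{1-2\gamma}$. Set
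$$w=\Big\lceil\frac{d^{1/2-2\gamma}}{ph}\Big\rceil,\quad\kappa=\lceil wd^{-\gamma}\rceil,\quad\kappa'=\lceil d^{1/2-\gamma}\rceil,\quad T=\kappa w,$$
$$p'=10p,\quad q=\lceil\ln^2d\rceil,\quad H=4096qh,\quad\lambda=d^{-\gamma},\quad H_0=\lambda d/H .$$
These parameters meet the conditions of Assumption 5.3. They also satisfy
$$pw\ge d^{2\gamma},\qquad N\le Tn,\qquad p^2TH^2=d^{1-5\gamma+o(1)}.\tag{10}$$

The intermediate problem has independent hidden vectors $b\sim\mathrm{Bern}(p')^{\otimes T}$ and $u\sim\mathcal N(0,I/d)$. One observes
$$X=\sqrt H\,bu^\top+\mathcal N(0,I_{T\times d}),\qquad\hat u_0=u+\mathcal N(0,I/H_0).\tag{11}$$

### D.1 SUPPORTING RESULTS AND PROOFS

The first lemma removes adaptivity.

**Lemma D.1.** *A successful polynomial-time learner with $N\le Tn$ yields a polynomial-time algorithm for (11). With probability at least $0.85$, it outputs either $b$ or a unit vector $\hat v$ with $\langle\hat v,u\rangle\ge3/4$.*

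*Proof.* By Lemma C.1, convert row $i$ of $X$ into a *bank* of $Q=16nq$ samples from $P_{4\eta b_iu}$. Convert $\hat u_0$ into $\lfloor H_0/(144\epsilon^2)\rfloor\ge n_0$ target samples. The total error is $o(1)$. In the submodel, these conversions use $n,n_0\ge d$.

Assign each source $m$ an independent uniform bank $\pi(m)$, hidden from the learner. Answer each request for source $m$ with the next unused sample of that bank. The *load* of a bank is the number of samples used from it.

- If some load reaches $Q$, stop and output the indicator of the banks with load above $2nq$.
- Otherwise, output the direction $\hat v$ of the learner's estimate.

For the analysis, extend the banks to infinite streams. The learner then sees exactly $\mathcal I(z,u)$ with $z_m=b_{\pi(m)}$. This instance is valid with probability at least $0.98-o(1)$. By (8), the untruncated run gives a suitable $\hat v$ with probability at least $0.88-o(1)$.

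Given $u$, the law of the transcript depends on $\pi$ only through $z$. So, conditionally on $b,u,z$ and the transcript, the $\pi(m)$ are independent and uniform among banks with label $z_m$. Each source contributes at most $n$ to a load. Apply Proposition A.4 with a union bound over banks and times. With probability $1-o(1)$, at all times, every load lies in
$$[\tfrac12\bar L-nq,\ 2\bar L+nq],$$
where $\bar L$ is the current average load of the banks with the same label.

With probability $1-o(1)$, at least $T/2$ banks have label $0$. For these $\bar L\le2n$, so their loads never exceed $2nq$. If a bank reaches $16nq$, it therefore has label $1$, and its class has $\bar L\ge7.5nq$. Every bank with label $1$ then has load above $2nq$, so the output is $b$. ∎

The second lemma constructs (11) from a planted clique instance. Both $b$ and $u$ correlate with known vectors, namely the all-ones vector and $\hat u_0$. We generate these correlations from auxiliary observations, and use the clique only for the centered remainder.

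**Lemma D.2.** *Let $Y$ be a $T\times d$ matrix with independent unit-variance Gaussian entries. Suppose one row in each part has mean $\sqrt S\,u^\circ$ and the other rows have mean zero, where $\|u^\circ\|=1$ and $S=\kappa'/(2\ln^2d)$.*

*There is a polynomial-time map from $Y$ to $(X,\hat u_0)$, and there are hidden variables $(b,u)$, whose joint law is within total variation $o(1)$ of (11). With probability $1-o(1)$:*

*(a) the planted rows can be computed from $b$ and the map's random choices;*

*(b) $\|u-Ou^\circ\|=o(1)$ for an orthogonal matrix $O$ known to the map.*

*Proof.* **Auxiliary observations.** Let $r$ be a large constant. Put $H_i=\lambda^{1+i/2}d/H$ and $\xi_i^2=\lambda^{i/2}$ for $0\le i\le r$. Consider observations with independent noises,
$$\hat u_i=u+\mathcal N(0,I/H_i)\quad(0\le i\le r),\qquad\hat b_i=b+\mathcal N(0,I/\xi_i^2)\quad(1\le i\le r).$$
The map samples these from their marginal law, using a dummy pair $(b,u)$ that it then discards.

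Let $\bar b_i,\bar u_i$ be the posterior means given the observations with index at most $i$. Thus $\bar b_0=p'\mathbf 1$. Set $\bar b_{-1}=0$ and $\bar u_{-1}=0$, and write $\Delta b_i=\bar b_i-\bar b_{i-1}$ and $\Delta u_i=\bar u_i-\bar u_{i-1}$.

Under the final posterior, $b$ has independent Bernoulli coordinates. Independently, $u\sim\mathcal N(\bar u_r,I/(d+\sum_iH_i))$.

The Gaussian posterior formula gives $\mathbb E\|\Delta u_i\|^2\le H_i/d$. With probability $1-o(1)$, observation $\hat b_i$ changes each coordinate's log-odds by at most $\xi_i\ln d$. So, with probability $1-o(1)$, all coordinates of $\bar b_0,\dots,\bar b_r$ lie in $[p'/2,2p']$, and for $0\le i\le r$,
$$\|\Delta u_i\|^2\le\frac{H_i\ln d}d,\qquad\|\Delta b_i\|^2\le4p'^2T\xi_i^2\ln^2d.\tag{12}$$

**The centered part.** Draw a Haar orthogonal matrix $O$, and a radius $\varrho$ with the posterior law of $\|u-\bar u_r\|$. For each part, draw $w$ independent posterior samples of the corresponding block of $b$, one for each row of that part. Let $W$ be the block-diagonal matrix whose columns are these samples minus their posterior means.

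Define $u=\bar u_r+\varrho Ou^\circ$. Define each block of $b$ to be the sample attached to the planted row. Then $(b,u)$ has exactly the posterior law. Its joint law with the auxiliary observations is therefore the one specified above.

Conditionally on all these choices, the matrix $\varrho\sqrt{H/S}\,WYO^\top$ is Gaussian with mean $\sqrt H(b-\bar b_r)(u-\bar u_r)^\top$. The matrix Bernstein inequality gives $\|W\|^2\le p'w\ln^2d$ with probability $1-o(1)$, and $\varrho\to1$ in probability. Its covariance thus has norm at most
$$\varrho^2H\|W\|^2/S\le d^{-\gamma+o(1)}.$$
Topping up produces
$$X_*=\sqrt H(b-\bar b_r)(u-\bar u_r)^\top+\mathcal N(0,\tfrac12I).$$

**The cross terms.** We have the telescoping identity
$$bu^\top=(b-\bar b_r)(u-\bar u_r)^\top+\sum_{i=0}^rD_i,\qquad D_i=\Delta b_i(u-\bar u_i)^\top+(b-\bar b_{i-1})\Delta u_i^\top.\tag{13}$$
For $i<r$, let $\hat D_i$ be $D_i$ with $(b,u)$ replaced by $(\hat b_{i+1},\hat u_{i+1})$. The map can compute $\hat D_i$.

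Condition on $b$, $u$, the observations up to index $i$, and the top-ups of earlier cross terms. Then $\sqrt H(\hat D_i-D_i)$ is a centered Gaussian whose covariance is known to the map. By (10) and (12), that covariance has norm at most
$$\frac{H\|\Delta b_i\|^2}{H_{i+1}}+\frac{H\|\Delta u_i\|^2}{\xi_{i+1}^2}\le d^{-\gamma/2+o(1)}.$$
Top up $\sqrt H\hat D_i$ to obtain $X_i=\sqrt HD_i+E_i$, where $E_i$ has conditional law $\mathcal N(0,I/(2r))$. If this top-up is impossible the map aborts, which has probability $o(1)$. For the analysis, use a fresh Gaussian $E_i$ in that case.

The earlier noises $E_0,\dots,E_{i-1}$ are determined by the conditioning. Hence $E_0,\dots,E_{r-1}$ are independent of one another and of $(b,u,\hat u_0)$.

Output $X=X_*+\sum_{i<r}X_i$ and $\hat u_0$. By (13), adding $\sqrt HD_r$ to $X$ would give exactly (11). By (12), with probability $1-o(1)$,
$$H\|D_r\|_F^2\le d^{O(1)}\lambda^{r/2},$$
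where the exponent $O(1)$ does not depend on $r$. For a large constant $r$ this is $o(1)$. The noise in $X_*$ is independent of everything else in the sum, so omitting $D_r$ costs $o(1)$ in total variation.

**Claims (a) and (b).** Two posterior samples of a block coincide with probability at most $e^{-p'w/2}$. By (10), all samples within each part are distinct with probability $1-o(1)$. Matching the blocks of $b$ to them proves (a). Claim (b) follows from $\varrho\to1$ and $\mathbb E\|\bar u_r\|^2\le\sum_iH_i/d=o(1)$. ∎

### D.2 PROOF OF THEOREM 5.4

Take a binary matrix from Assumption 5.3. Let $\varphi$ be the standard Gaussian density and let $a=1/\ln d$. Replace each $1$ by a draw from $\mathcal N(a,1)$. Replace each $0$ by a draw from the density proportional to $(2\varphi(x)-\varphi(x-a))_+$, using rejection sampling.

The expression inside the positive part is negative only when $x>(\ln2)/a$. So a fair bit is mapped to within total variation $d^{-\omega(1)}$ of $\mathcal N(0,1)$.

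Add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. In the planted case, up to error $o(1)$, this gives two conditionally independent copies $Y,Y'$ of the input to Lemma D.2. Here $u^\circ$ is the normalized indicator of the planted columns.

Apply Lemma D.2 to $Y$, and then run the algorithm of Lemma D.1. Choose one row in each part as follows.

- If the output is a binary vector, use Lemma D.2(a).
- If the output is a direction $\hat v$, choose the row maximizing $\langle O^\top\hat v,Y'_i\rangle$.

Declare "planted" exactly when the chosen rows have at least $\kappa'$ common all-one columns in the original matrix. If any step aborts, declare "not planted".

In the null case, such rows and columns exist with probability at most $T^\kappa d^{\kappa'}2^{-\kappa\kappa'}=o(1)$.

In the planted case, with probability at least $0.85-o(1)$, the output is $b$ or satisfies $\langle\hat v,u\rangle\ge3/4$. The first outcome identifies the planted rows. In the second, Lemma D.2(b) gives $\langle O^\top\hat v,u^\circ\rangle\ge0.7$. The scores computed from $Y'$ are then unit-variance Gaussians, with mean at least $0.7\sqrt S=d^{\Omega(1)}$ on planted rows and mean zero elsewhere. So the planted rows are again identified with probability $1-o(1)$.

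The test runs in polynomial time and has total error at most $0.15+o(1)$. This contradicts Assumption 5.3. ∎
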